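# Reweighting Information in Hybrid Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wei and Zimmert (2025a) bound the regret in a hybrid environment by an estimation term plus an algorithmic information ratio (AIR). Their information term is averaged over a prior, so it gives little credit for ruling out a rare hypothesis of high value. We show that this can lose a polynomial factor in the number of rounds $T$, for every choice of partition. We then strengthen their theorem by letting the learner reweight the information term with any function from a fixed linear space. Under an observability condition of rank $d$, the new bound is within $d\cdot\mathrm{polylog}$ of the minimax regret plus $\sqrt T$, at every $T$ and without growth conditions. This covers MDPs with fixed transitions and fully observed adversarial linear rewards. Both the factor $d$ and the observability are necessary. For linear $Q^\star/V^\star$ MDPs we obtain regret $\widetilde O(\sqrt{dT\log|\mathcal F|}+d^2\log|\mathcal F|)$, with no dependence on the episode length.

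## 1 Introduction

The decision-estimation coefficient (DEC) and the closely related AIR reduce regret minimization to a one-round trade between regret and information (Foster et al., 2021, 2022; Xu and Zeevi, 2023). Liu et al. (2025a) and Chen and Rakhlin (2025) extended this approach to adversaries confined to an unknown member of a known family $\Phi$. The main theorem of Liu et al. (2025a) reads
$$
\mathbb E[\mathrm{Reg}]\le \frac{\log|\Phi|}{\eta}+T\cdot \mathsf{AIR}^\Phi_\eta. \tag{1}
$$

Much attention has gone to the first term of (1). The second can be the larger source of loss. Suppose that, with prior probability $\tau$, one of $A$ costly actions is excellent. Ignoring this possibility costs about $\tau$ per round. Exploring at the matching rate $\tau$ yields only about $\tau^2/A$ units of mutual information. As a result, (1) charges about $\sqrt{AT}$ for a question that $A$ trials settle.

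For a fixed model, the constrained DEC of Foster et al. (2023) addresses losses of this kind. For hybrid environments, the matching bounds of Chen and Rakhlin (2025) require a growth condition on the coefficient. This leaves two questions. Can (1) be localized without such a condition? And is a hybrid environment really no harder than its stationary counterpart?

We answer both by changing how information is averaged. Our contributions are the following.

1. **A stronger general theorem.** For every $\Phi$, the learner may also measure information under a reweighted prior, chosen anew in each round from a $d$-dimensional space of weights. The price is $d$ times logarithmic factors. Switching the new term off recovers (1) exactly. See Section 3.

2. **The price of adversarial rewards.** For hybrid MDPs with $d$-dimensional rewards and full information, the minimax regret is at most $\widetilde O(d\log|\Phi|)$ times the sum of the stationary minimax regret and $\sqrt T$. On some instances this gives $\widetilde O(\sqrt T)$ while (1) gives $\widetilde\Omega(T^{3/4})$. The factor $d$ cannot be removed. Under bandit feedback, a polynomial gap between hybrid and stationary regret already occurs in logarithmic dimension. See Section 4.

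3. **Horizon-free model-free learning.** For linear $Q^\star/V^\star$ MDPs with episode length $H$, we replace the bound $O(H\sqrt{dT\log|\mathcal F|})$ of Liu et al. (2025a) by $\widetilde O(\sqrt{dT\log|\mathcal F|}+d^2\log|\mathcal F|)$. See Section 5.

**Related work on general bounds.** Liu et al. (2025b) add a second divergence to AIR to handle model-free learning. It is averaged without reweighting by value. Xu (2026) studies multi-round information programs whose upper and lower bounds match under calibration and growth conditions. Lattimore (2022) uses the logarithmic barrier to show that stationary adversaries determine the regret exponent in finite-action partial monitoring. That barrier also credits rare hypotheses, at a cost linear in their number. Ours pays for a dimension instead.

The passage from a concave potential to an algorithm follows Lattimore and György (2021). Our potential is built from $\ell_1$ Lewis weights (Lewis, 1978; Cohen and Peng, 2015).

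**Related work on horizon-free learning.** Horizon-free regret is known for linear mixture MDPs (Zhou and Gu, 2022) and linear MDPs (Zhang et al., 2024). Both impose linear structure on the transitions, which the linear $Q^\star/V^\star$ model of Du et al. (2021) does not.

## 2 Preliminaries

The model class $\mathcal M$, policy class $\Pi$ and observation space $\mathcal O$ are finite. A model $M$ specifies observation laws $M(\pi)\in\Delta(\mathcal O)$ and values $V_M(\pi)\in[0,1]$. Both extend linearly to mixtures, and $\pi_M$ denotes an optimal policy for $M$.

Let $\Phi$ be a family of disjoint nonempty subsets of $\mathcal M\times\Pi$, with union $\Psi$. Overlaps can be handled by duplicating models. A *$\Phi$-restricted environment* fixes an unknown $\phi^\star\in\Phi$. In round $t$ it chooses $(M_t,\pi_t^\star)\in\phi^\star$ based on the history. The learner simultaneously draws $\pi_t$ and then observes $o_t\sim M_t(\pi_t)$. The minimax regret is
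$$
\mathfrak R_T=\inf_{\text{learner}}\ \sup_{\text{environment}}\ \mathbb E\sum_{t=1}^T\big(V_{M_t}(\pi_t^\star)-V_{M_t}(\pi_t)\big).
$$

Let $\overline{\mathcal M}(\Phi)$ be the union over $\phi$ of the convex hull of the models occurring in $\phi$. The *stationary* minimax regret $\mathfrak R_T^{\rm st}$ refers to a fixed unknown $M\in\overline{\mathcal M}(\Phi)$ with comparator $\pi_M$.

We assume $T\ge4$ and $|\Phi|\ge2$. The letter $C$ denotes absolute constants and $|\cdot|$ the Euclidean norm. For $h^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$ we use the standard inequalities
$$
D_{\rm TV}\le h,\qquad h^2\le D_{\rm KL},\qquad Q(E)\le 2P(E)+2h^2(P,Q). \tag{2}
$$

### 2.1 Complexity Measures in Prior Work

For $\nu\in\Delta(\Psi)$, let $\rho$ be its marginal on $\Phi$, let $M_\phi$ be the mean model given $\phi$, and let $N=\mathbb E_\rho M_\phi$. For $p\in\Delta(\Pi)$ define
$$
\begin{aligned}
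\mathrm{reg}(p)&=\mathbb E_{(M,\pi^\star)\sim\nu}\mathbb E_{\pi\sim p}[V_M(\pi^\star)-V_M(\pi)],\\
I(p)&=\mathbb E_{\phi\sim\rho}\mathbb E_{\pi\sim p}D_{\rm KL}(M_\phi(\pi),N(\pi)),\\
h_\phi^2(p)&=\mathbb E_{\pi\sim p}h^2(M_\phi(\pi),N(\pi)).
\end{aligned}
$$
The dependence on $\nu$ is implicit. The coefficient in (1) is
$$
\mathsf{AIR}^\Phi_\eta=\max_\nu\min_p\{\mathrm{reg}(p)-I(p)/\eta\}.
$$
Liu et al. (2025a) also maximize over a reference distribution on $\Phi$. That maximum is attained at $\rho$, which gives the expression above.

### 2.2 Markov Decision Processes

We consider layered episodic MDPs with $H$ steps and initial state $s_1$. Rewards are nonnegative, and their total is at most one almost surely under every policy. An observation contains the trajectory and its rewards. Under *full information* it also contains that episode's reward function.

## 3 A General Framework

Fix a linear space $\mathcal W\subseteq\mathbb R^\Phi$ of dimension $d\ge1$. For $w\in\mathcal W$ with $\|w\|_\infty\le1$, define the *reweighted information*
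$$
I_w(p)=\frac{\mathbb E_{\phi\sim\rho}\big[|w(\phi)|\,h_\phi^2(p)\big]}{\mathbb E_{\phi\sim\rho}|w(\phi)|+1/T}.
$$
If $w$ is the indicator of a set of mass at least $1/T$, this is, up to a factor of two, the average of $h_\phi^2$ conditioned on that set. The small mass of the set no longer reduces the credit. We let the learner choose $w$ after seeing $\nu$:
$$
\mathsf{RAIR}^{\Phi,\mathcal W}_{\eta,\lambda}
=\sup_{\nu}\ \inf_{p}\ \inf_{w\in\mathcal W,\ \|w\|_\infty\le1}\Big\{\mathrm{reg}(p)-\frac1\eta I(p)-\lambda I_w(p)\Big\}.
$$

To describe the algorithm, write $\mathcal W=\{\phi\mapsto\langle v,x_\phi\rangle:v\in\mathbb R^d\}$, where the $x_\phi$ span $\mathbb R^d$. Let $e_1,\dots,e_d$ be a barycentric spanner of these vectors (Lemma 12). Put $L=\log(|\Phi|T)$ and $q=1-1/L\in[1/2,1)$. For invertible matrices $\Theta$, define
$$
S_\rho(\Theta)=\sum_\phi\rho(\phi)^q|\Theta x_\phi|+\frac1{dT}\sum_{j=1}^d|\Theta e_j|,
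\qquad
B(\rho)=\min_\Theta\{S_\rho(\Theta)-\log|\det\Theta|\}.
$$
Our potential is $G=\mathrm{Ent}/\eta+4\lambda L B$, where $\mathrm{Ent}$ is Shannon entropy. Let
$$
U=\{u\in\mathbb R^\Phi:\langle\rho,u\rangle\ge G(\rho)\text{ for all }\rho\in\Delta(\Phi)\}.
$$

> **Algorithm 1 (Reweighted AIR).** Given a tolerance $\zeta>0$, set $\delta=\mathsf{RAIR}^{\Phi,\mathcal W}_{\eta,\lambda}$ and $u_1=(\sup G)\mathbf 1$. For $t=1,\dots,T$:
>
> 1. Find $p_t\in\Delta(\Pi)$ and vectors $u^{\pi,o}\in U$ such that, for all $\phi$ and all $(M,\pi^\star)\in\phi$,
> $$\mathbb E_{\pi\sim p_t}\mathbb E_{o\sim M(\pi)}\big[V_M(\pi^\star)-V_M(\pi)+u^{\pi,o}(\phi)\big]\le u_t(\phi)+\delta+\zeta.$$
> 2. Play $\pi_t\sim p_t$, observe $o_t$, and set $u_{t+1}=u^{\pi_t,o_t}$.

**Theorem 1.** *For every $\Phi$, every $\mathcal W$ of dimension $d$, and all $\eta>0$ and $\lambda\ge0$,*
$$
\mathfrak R_T\le\frac{\log|\Phi|}{\eta}+4\lambda d\log(|\Phi|T)\log(1+3dT)+T\cdot\mathsf{RAIR}^{\Phi,\mathcal W}_{\eta,\lambda}.
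$$
*Algorithm 1 is well defined and attains this bound up to $T\zeta$.*

Theorem 1 places no condition on the feedback or the comparators. At $\lambda=0$ it is exactly (1). We next quantify what a positive $\lambda$ gains.

### 3.1 Relation with DEC

**Definition 2.** The family $\Phi$ has *observable value rank* at most $d$ if the following hold.

- There is $R:\mathcal O\to[0,1]$ with $V_M(\pi)=\mathbb E_{o\sim M(\pi)}R(o)$.
- Each $\phi$ has a single comparator $\pi_\phi$.
- There are $x_\phi\in\mathbb R^d$ and $z:\mathcal O\to\mathbb R^d$ with $\langle x_\phi,z(o)\rangle\in[0,1]$. The mean $z_M=\mathbb E_{o\sim M(\pi)}z(o)$ does not depend on $\pi$, and $V_M(\pi_\phi)=\langle x_\phi,z_M\rangle$ for all $(M,\pi_\phi)\in\phi$.

If rewards are observed and $\phi$ determines its comparator's value, the rank is one. This is the case in model-free stochastic RL. With fully observed linear rewards, $z$ is the reward parameter.

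For $N\in\mathrm{co}(\mathcal M)$, put $v_N=V_N(\pi_N)$ and $\Delta_N(\pi)=v_N-V_N(\pi)$. The *advantage* of $M$ over $N$ is $\mathrm{adv}_N(M)=V_M(\pi_M)-v_N$. We treat small and large advantages separately. Below, $\mu$ ranges over finitely supported distributions on $\overline{\mathcal M}(\Phi)$.

The *clipped DEC* counts advantages only up to a level $\alpha$:
$$
\mathsf{DEC}^\alpha_\eta=\sup_{N,\mu}\inf_p\ \mathbb E_{M\sim\mu,\,\pi\sim p}\Big[\min\{\mathrm{adv}_N(M)_+,\alpha\}+\Delta_N(\pi)-\frac1\eta D_{\rm KL}(M(\pi),N(\pi))\Big].
$$
The *elimination cost* is the regret paid per unit of evidence against larger advantages:
$$
\Gamma(\alpha)=\sup_{N}\ \sup_{\beta\ge\alpha}\ \sup_{\mu:\ \mathrm{adv}_N\ge\beta\ \mu\text{-a.s.}}\ \min_\pi\frac{\beta+\Delta_N(\pi)}{\mathbb E_{M\sim\mu}h^2(M(\pi),N(\pi))}.
$$
An empty supremum is zero. This quantity is in the spirit of the allocation problem of Graves and Lai (1997).

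**Theorem 3.** *If $\Phi$ has observable value rank at most $d$, then for all $\eta>0$ and $\alpha\in(0,1/2]$,*
$$
\mathfrak R_T\le \frac{10\log|\Phi|}{\eta}+5T\cdot\mathsf{DEC}_\eta^\alpha+4\sqrt{T\log|\Phi|}
+Cd\Big(\Gamma(\alpha)+\frac1\alpha\Big)\log(|\Phi|T)\log(dT)\log\frac1\alpha .
$$

Large advantages therefore contribute an additive cost, and the rank multiplies only that cost.

### 3.2 Relation with the Stationary Regret

Any learner for the stationary problem yields a bound on the elimination cost.

**Lemma 4.** *Suppose rewards are observed, and let $\bar R=\mathfrak R_T^{\rm st}+\sqrt T$. Then $\Gamma(4\bar R/T)\le512\bar R$.*

**Theorem 5.** *If $\Phi$ has observable value rank at most $d$, then*
$$
\mathfrak R_T\le Cd\log(|\Phi|T)\log^2(dT)\,\big(\mathfrak R_T^{\rm st}+\sqrt T\big).
$$

Conversely, $\mathfrak R_T^{\rm st}\le\mathfrak R_T$ whenever every $M\in\overline{\mathcal M}(\Phi)$ is a mixture within some $\phi$ whose comparator is optimal for $M$. The adversary simply samples that mixture independently in each round. This condition holds in Sections 4 and 5. There, Theorem 1 is tight up to the displayed factor and the additive $\sqrt T$.

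## 4 Model-Based RL in Adversarial MDPs with Fixed Transition

Let $\mathcal M=\mathcal P\times\mathcal R$. The family $\Phi$ has one element for each pair $(P,\pi)$, and the adversary chooses rewards freely from $\mathcal R$.

Suppose $\mathcal R$ lies in a $d$-dimensional space of reward functions and feedback is full information. Let $z(o)$ be the coordinates of the revealed reward in a basis of that space. Let $x_{P,\pi}$ list the values of $\pi$ under $P$ for the basis rewards. Then Definition 2 holds.

**Corollary 6.** *In this setting, against adaptive adversaries,*
$$
\mathfrak R_T^{\rm st}\le\mathfrak R_T\le Cd\log(|\mathcal P||\Pi|T)\log^2(dT)\,\big(\mathfrak R_T^{\rm st}+\sqrt T\big).
$$

The next result separates our bound from (1) and shows the limits of the corollary.

**Theorem 7.** *Let $A,m$ be integers with $\sqrt T\le A\le T$ and $1\le m\le\sqrt{T/A}$. There is a class of two-step MDPs with full information, $|\mathcal P|=|\Pi|=mA+1$ and $|\mathcal R|=m$, with the following properties.*

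1. *$\mathfrak R_T^{\rm st}=O(A\log T)$ and $\mathfrak R_T\ge mA/4$.*
2. *If $m=1$, then $\mathfrak R_T\le A$. However, the right side of (1) is $\Omega(\sqrt{AT}/\log T)$ for every $\eta$ and every family whose union contains all pairs $(M,\pi_M)$.*
3. *The same transitions admit a class of rewards, linear in $O(\log T)$ features, for which bandit feedback gives $\mathfrak R_T^{\rm st}=O(A\log T)$ and $\mathfrak R_T\ge mA/12$.*

Take $A=\lceil\sqrt T\rceil$. At $m=1$, Corollary 6 improves (1) from $\widetilde\Omega(T^{3/4})$ to $\widetilde O(\sqrt T)$. Since $d\le m$, part 1 shows that the factor $d$ is necessary up to logarithms. At $m\asymp T^{1/4}$, the stationary regret is $\widetilde O(\sqrt T)$ and the hybrid regret is $\Omega(T^{3/4})$, although $\log|\Phi|=O(\log T)$.

## 5 Model-Free RL in Stochastic MDPs

In the linear $Q^\star/V^\star$ setting, the learner knows features $\psi^Q,\psi^V$ with values in $\mathbb R^d$ and a finite set $\mathcal F$. Every model satisfies
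$$
Q^\star(s,a)=\langle\psi^Q(s,a),\theta^Q\rangle,\qquad V^\star(s)=\langle\psi^V(s),\theta^V\rangle
$$
for some $f=(\theta^Q,\theta^V)\in\mathcal F$. Following Liu et al. (2025a), we group models by $f$ and use a greedy policy $\pi_f\in\Pi$ as the comparator. The observable value rank is one, regardless of $d$.

**Theorem 8.** *In the linear $Q^\star/V^\star$ setting,*
$$
\mathfrak R_T\le C\log^2(dT)\sqrt{dT\log|\mathcal F|}+Cd^2\log^6(dT)\log(|\mathcal F|T).
$$

The bound is independent of $H$. It allows transitions and rewards to change adversarially as long as $f$ stays fixed.

When $\log|\mathcal F|\asymp d$, the leading term is optimal up to logarithms. Indeed, Bernoulli linear bandits with actions $\{\pm1\}^d$ and $2^d$ suitable parameters require regret $\Omega(d\sqrt T)$ for $T\gtrsim d^2$ (Zhou et al., 2021). They are instances with $H=1$ and dimension $d+1$.

The proof bounds the clipped DEC by $\widetilde O(\eta(d+\alpha d^2))$, up to a negligible term. Theorem 3 lets us take $\alpha\asymp1/d$, which moves the $d^2$ out of the leading term.

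## 6 Discussion and Future Work

Reweighting removes a polynomial loss from the model aggregation bound, at a price that is optimal in the observable value rank up to logarithms.

Several limitations remain. We do not remove the factor $\log|\Phi|$, and the additive $\sqrt T$ prevents a characterization of smaller regrets. Algorithm 1 is not computationally efficient. Theorem 1 applies to adversarial rewards with bandit feedback, but by Theorem 7 a tight description of that case must use more than the stationary regret and the reward dimension.

## Appendix A. Proof of Theorem 1

The minimum defining $B$ exists by Lemma 13. As a minimum of continuous concave functions of $\rho$, the function $B$ is concave and upper semicontinuous.

**Range.** Let $S_0(\Theta)=\sum_j|\Theta e_j|$. The spanner property gives $|\Theta x_\phi|\le S_0(\Theta)$. Also $\sum_\phi\rho(\phi)^q\le|\Phi|^{1/L}\le e$. Hence
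$$
\frac{S_0}{dT}\le S_\rho\le\Big(e+\frac1{dT}\Big)S_0,
$$
so $S_\rho\le(1+3dT)S_{\rho'}$ for all $\rho,\rho'$. Divide the minimizer for $\rho'$ by $1+3dT$ and use it at $\rho$. This yields
$$
\sup B-\inf B\le d\log(1+3dT). \tag{3}
$$

**The minimizer dominates every reweighting.** Fix $\rho$ and a minimizer $\Theta$. Put $s_\phi=\rho(\phi)^q|\Theta x_\phi|$. Write $S_\rho(\Theta)=\sum_i y_i|\Theta x_i|$, where $i$ runs over the nonzero terms of both sums. Lemma 13 gives
$$
\sum_i y_i\frac{(\Theta x_i)(\Theta x_i)^\top}{|\Theta x_i|}=\mathrm{Id}.
$$
Let $w(\phi)=\langle v,x_\phi\rangle$ satisfy $\|w\|_\infty\le1$, and put $v'=\Theta^{-\top}v$. Then
$$
|v'|^2=\sum_iy_i\frac{\langle v',\Theta x_i\rangle^2}{|\Theta x_i|}\le|v'|\sum_iy_i|\langle v,x_i\rangle|.
$$
For $t\in[0,1]$ we have $t^q\le e(t+e^{-L})$, as one sees by comparing $t$ with $e^{-L}$. Each $e_j$ is one of the $x_\phi$, so
$$
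|v'|\le\sum_\phi\rho(\phi)^q|w(\phi)|+\frac1T\le4\Big(\mathbb E_\rho|w|+\frac1T\Big).
$$
Since $|w(\phi)|\le|v'||\Theta x_\phi|$ and $\rho(\phi)^q\ge\rho(\phi)$, we obtain
$$
s_\phi\ge\frac{\rho(\phi)|w(\phi)|}{4(\mathbb E_\rho|w|+1/T)}. \tag{4}
$$

**One-round decrease.** Fix $\nu$ with marginal $\rho$, and let $\rho^{\pi,o}$ be the posterior on $\Phi$. Weighted AM–GM gives $a^qb^{1-q}\le(2q-1)a+2(1-q)\sqrt{ab}$. Therefore
$$
\mathbb E_{o\sim N(\pi)}\rho^{\pi,o}(\phi)^q
=\rho(\phi)^q\sum_oM_\phi(o|\pi)^qN(o|\pi)^{1-q}
\le\rho(\phi)^q\Big(1-\frac{h_\phi^2(\pi)}L\Big).
$$
Use the same $\Theta$ as a candidate in the minimum defining each $B(\rho^{\pi,o})$. With (4), this gives
$$
B(\rho)-\mathbb E_{\pi\sim p,\,o\sim N(\pi)}B(\rho^{\pi,o})\ge\frac1L\sum_\phi s_\phi h_\phi^2(p)\ge\frac{I_w(p)}{4L}
$$
for every admissible $w$.

The expected decrease of $\mathrm{Ent}$ is $I(p)$. Hence that of $G$ is at least $I(p)/\eta+\lambda\sup_wI_w(p)$. Lemma 11 applies with $\delta=\mathsf{RAIR}^{\Phi,\mathcal W}_{\eta,\lambda}$, and (3) completes the proof. ∎

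## Appendix B. Relation with DEC and the Stationary Regret

### B.1 Proof of Theorem 3

Let $\mathcal W$ be spanned by the constant function and the coordinates of $x_\phi$. Its dimension is at most $d+1$. Put $K=\Gamma(\alpha)+1/\alpha$, which we may assume finite, and $J=\lfloor\log_2(1/\alpha)\rfloor$.

Fix $\nu$. Expectations below are over $\phi\sim\rho$. Define
$$
w(\phi)=\langle x_\phi,z_N\rangle-v_N,\qquad \xi_\phi=|\langle x_\phi,z_{M_\phi}-z_N\rangle|.
$$
Then $w\in\mathcal W$ and $\|w\|_\infty\le1$. By (2) and Definition 2, for every $p$,
$$
\xi_\phi^2\le h_\phi^2(p),\qquad \mathbb E\xi\le\sqrt{I(p)},\qquad \mathrm{adv}_N(M_\phi)\ge w(\phi)-\xi_\phi, \tag{5}
$$
and
$$
\mathrm{reg}(p)\le\mathbb Ew+\mathbb E\xi+\Delta_N(p). \tag{6}
$$
We claim that some $p$ satisfies
$$
\mathrm{reg}(p)\le5\,\mathsf{DEC}_\eta^\alpha+\frac1T+\frac{10}\eta I(p)+4\sqrt{I(p)}+40JK\,I_w(p). \tag{7}
$$
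Taking $\mu$ to be a point mass at $N$ shows that $\mathsf{DEC}^\alpha_\eta\ge0$. So if $\mathbb Ew\le0$, playing $\pi_N$ suffices.

Otherwise put $r=\mathbb Ew_+$, so that $\mathbb E|w|\le2r$. Define
$$
r_{\rm lo}=\mathbb E\min\{\mathrm{adv}_N(M_\phi)_+,\alpha\},\qquad r_{\rm hi}=\mathbb E[w\mathbf 1\{w\ge2\alpha\}].
$$
By (5),
$$
r\le r_{\rm hi}+2r_{\rm lo}+\mathbb E\xi. \tag{8}
$$

**Small advantages.** The definition of the clipped DEC supplies $p_1$ with
$$
r_{\rm lo}+\Delta_N(p_1)\le\mathsf{DEC}^\alpha_\eta+I(p_1)/\eta. \tag{9}
$$

**Large advantages.** For $1\le j\le J$, let $\beta_j=2^{j-1}\alpha$ and $E_j=\{2\beta_j\le w<4\beta_j\}$, and put $\tau_j=\rho(E_j)$. These sets partition $\{w\ge2\alpha\}$, so
$$
r_{\rm hi}/4\le\sum_j\tau_j\beta_j\le r_{\rm hi}/2.
$$
On $E_j'=E_j\cap\{\xi\le\beta_j\}$ the advantage is at least $\beta_j$. Hence some $\pi_j$ satisfies
$$
\beta_j+\Delta_N(\pi_j)\le K\,\mathbb E[h_\phi^2(\pi_j)\mid E_j'].
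$$
If $\rho(E'_j)=0$, take $\pi_j=\pi_N$. Let $p_2$ play $\pi_j$ with probability $\tau_j\beta_j/(\beta_j+\Delta_N(\pi_j))\le\tau_j$, and $\pi_N$ otherwise. Then $\Delta_N(p_2)\le r/2$.

The conditional mean of $h_\phi^2(p_2)$ on $E_j'$ is at least $\tau_j\beta_j/K$. On $E_j\setminus E_j'$, (5) gives $h_\phi^2(p_2)\ge\beta_j^2\ge\tau_j\beta_j/K$. By Cauchy–Schwarz,
$$
\mathbb E[|w|h_\phi^2(p_2)]\ge\frac2K\sum_j(\tau_j\beta_j)^2\ge\frac{r_{\rm hi}^2}{8JK}.
$$
It follows that
$$
r_{\rm hi}\le\sqrt{8JK\,I_w(p_2)(2r+1/T)}\le\frac r2+\frac1{4T}+8JK\,I_w(p_2).
$$
Together with (8), this gives
$$
r\le\frac1{2T}+16JK\,I_w(p_2)+4r_{\rm lo}+2\mathbb E\xi. \tag{10}
$$

**Combining.** Take $p=(p_1+p_2)/2$. By (6),
$$
\mathrm{reg}(p)\le\tfrac54r+\mathbb E\xi+\tfrac12\Delta_N(p_1).
$$
Insert (10), (9) and (5), and use $I(p_1)\le2I(p)$ and $I_w(p_2)\le2I_w(p)$. This proves (7).

Finally, $4\sqrt I\le4\gamma+I/\gamma$ for $\gamma=\sqrt{\log|\Phi|/(4T)}$. Apply Theorem 1 with inverse learning rate $10/\eta+1/\gamma$ and $\lambda=40JK$. ∎

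### B.2 Proof of Lemma 4

We use a stopped change of measure, as in DEC lower bounds and in Lattimore (2022). Fix a learner whose stationary regret is less than $\bar R$ on every model. Take $N,\beta,\mu$ as in the definition of $\Gamma(4\bar R/T)$.

Put $\ell(\pi)=\beta+\Delta_N(\pi)$. Since $v_N+\beta\le1$, we have $\ell(\pi)\in[\beta,1]$. Suppose for contradiction that
$$
\ell(\pi)>512\bar R\;\mathbb E_{M\sim\mu} h^2(M(\pi),N(\pi))\quad\text{for all }\pi.
$$

Let $\sigma$ be the first round with $\sum_{t\le\sigma}\ell(\pi_t)\ge4\bar R$. Then $\sigma\le T$, and this sum is at most $8\bar R$. Define $Z_M=\sum_{t\le\sigma}h^2(M(\pi_t),N(\pi_t))$. For every action sequence, $\mathbb E_{M\sim\mu}Z_M\le1/64$. So some $M$ in the support of $\mu$ has $\mathbb E_NZ_M\le1/64$ when the learner is run on $N$.

The event $E=\{Z_M\le1/16\}$ has probability at least $3/4$ under $N$. By Lemma 14 it has probability at least $1/2$ under $M$. On $E$, by (2) and Cauchy–Schwarz,
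$$
\sum_{t\le\sigma}\big(V_M(\pi_M)-V_M(\pi_t)\big)\ge\sum_{t\le\sigma}\big(\ell(\pi_t)-h(M(\pi_t),N(\pi_t))\big)\ge4\bar R-\frac{\sqrt T}4\ge2\bar R.
$$
Stationary regret increments are nonnegative. The expected regret on $M$ is therefore at least $\bar R$, a contradiction. ∎

### B.3 Proof of Theorem 5

Let $\alpha=4\bar R/T$. If $\alpha>1/2$, then $\mathfrak R_T\le T\le8\bar R$. Otherwise, playing $\pi_N$ shows $\mathsf{DEC}_\eta^\alpha\le\alpha$ for every $\eta$. Also $1/\alpha\le\sqrt T$. Apply Theorem 3 and Lemma 4, and let $\eta\to\infty$. ∎

## Appendix C. Omitted Proofs in Section 4

**Construction.** The initial state offers a safe action and risky actions $(i,a)\in[m]\times[A]$. The second layer has a safe state, a dead state and goals $g_1,\dots,g_m$, each with a single action.

The safe action always reaches the safe state. Under $P_0$, every risky action reaches the dead state. The kernel $P_{i,a}$ differs from $P_0$ only in that $(i,a)$ reaches $g_i$.

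For a label $j\in[m]$, the reward $R_j$ is $0$ in the initial and dead states and $1/2$ in the safe state. At the goals,
$$
R_j(g_i)=\begin{cases}1/2&j<i,\\ 1&j=i,\\ 0&j>i.\end{cases}
$$

**Part 1, stationary upper bound.** In a stationary model, the labels $j_t$ are i.i.d. from some $\kappa\in\Delta([m])$. Define
$$
X_i(t)=\sum_{s\le t}\big(R_{j_s}(g_i)-\tfrac12\big),\qquad b_i=\frac12\Big(\kappa_i-\sum_{j>i}\kappa_j\Big),\qquad \theta=\sqrt{T\log(2mT^2)}.
$$
By Hoeffding's inequality, with probability at least $1-1/T$ we have $|X_i(t)-tb_i|\le\theta$ for all $i$ and $t$. We work on this event. Its complement costs at most one in expectation.

The learner flags $i$ once $X_i(t)\ge2\theta$. If a flagged index has an untried action, it tries one. Otherwise it plays safe. After reaching a goal, it repeats the successful action.

Every flagged index has $b_i\ge\theta/T$. At such an index, the tail sum $\sum_{j\ge i}\kappa_j$ is at least $1/T$ and exceeds $2\sum_{j>i}\kappa_j$. Hence at most $1+\log_2T$ indices are flagged, and trials cost at most $A(1+\log_2T)$. A goal that is reached has $b_i>0$, so repeating the action is optimal.

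Safe rounds incur regret only if the kernel is $P_{i,a}$ with $b_i>0$. They then occur only before $i$ is flagged, so their rounds $t$ satisfy $(t-1)b_i<3\theta$. They cost at most $3\theta+1$ in total. Since $A\ge\sqrt T$, the regret is $O(A\log T)$.

**Part 1, hybrid lower bound.** Let $\ell=\lfloor T/m\rfloor\ge mA$. The baseline environment uses $P_0$ and the safe comparator. It plays the labels $1,\dots,m$ for $\ell$ rounds each, and label $m$ afterwards. Its regret is half the expected number of risky plays. If this regret is below $mA/4$, some action $(i,a)$ has probability at most $1/2$ of ever being played.

Now use $P_{i,a}$ with comparator $(i,a)$. Follow the same labels through phase $i$ and keep label $i$ thereafter. The comparator is optimal in every round, so all regret increments are nonnegative. Observations agree with the baseline until $(i,a)$ is played or phase $i$ ends. With probability at least $1/2$, the learner misses $(i,a)$ throughout phase $i$ and loses at least $\ell/2$. The expected regret is at least $\ell/4\ge mA/4$.

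**Part 2.** Let $m=1$. Trying every risky action once and then playing optimally gives regret at most $A$.

Let $\Phi'$ be a family as in the statement, and put $\tau=\frac12\sqrt{A/T}$. Give mass $1-\tau$ to the model with kernel $P_0$ and mass $\tau/A$ to each other model, each paired with its optimal policy.

The safe action has regret $\tau/2$ and no information. A risky action has regret at least $1/2$. Its information is at most the entropy of its observation, which is at most $\iota=(\tau/A)\log(eA/\tau)$.

If $|\Phi'|=1$ or $\iota/\eta\le1/4$, then $\mathsf{AIR}^{\Phi'}_\eta\ge\tau/2$, and the right side of (1) is at least $\sqrt{AT}/4$. Otherwise,
$$
\frac{\log|\Phi'|}{\eta}\ge\frac{\log2}{4\iota}\ge\frac{\sqrt{AT}\log2}{2\log(2eT)}.
$$
A point-mass prior shows $\mathsf{AIR}^{\Phi'}_\eta\ge0$, which proves the claim.

**Part 3.** Choose nonnegative unit vectors $y_1,\dots,y_m$ in dimension $O(\log T)$ with pairwise inner products at most $1/3$. By Hoeffding's inequality, normalized one-hot encodings of random words of length $C\log T$ over six letters have this property with positive probability.

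For $j\le l\le m$, define $R_{j,l}$ as follows. Every initial action pays $j/(2m)$, the safe state pays $1/3$, and the dead state pays $0$. Goal $g_i$ pays $\langle y_i,y_j\rangle/2$ if $l=j$, and $\langle y_i,y_l\rangle/3$ otherwise. These rewards are linear in $O(\log T)$ features, and the first reward reveals $j$.

Checking the three cases $j<i$, $j=i$ and $j>i$ gives
$$
R_{j,l}(g_i)-\tfrac13\le\tfrac13\big(R_j(g_i)-\tfrac12\big).
$$
So in a stationary model, goal $i$ exceeds the safe value by at most $b_i/3$. Use the flagging rule of part 1, which needs only the labels. Once a goal is found, run a two-armed bandit algorithm on the successful and safe actions. The earlier bounds still hold, and this last stage adds $O(\sqrt{T\log T})$.

For the lower bound, repeat the argument of part 1, with $l=j$ in the baseline and $l=i$ throughout the alternative. Risky plays cost $1/3$ in the baseline. In the alternative, the goal ties with the safe state before phase $i$ and exceeds it by $1/6$ from then on. The regret is at least $\min\{mA/6,\ell/12\}\ge mA/12$. ∎

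## Appendix D. Omitted Proofs in Section 5

Let $n=2d+2$. For an integer $k\ge1$, put
$$
\varepsilon=2^{-k},\qquad b=3k+1,\qquad \Lambda=18kb.
$$
Choose $k=O(\log(nT))$ such that $\varepsilon\le\min\{1/T,\,1/(4\Lambda^2n^3)\}$.

We index models in $\overline{\mathcal M}(\Phi)$ by $g$. Each $M_g$ is a mixture of MDPs sharing functions $Q_g^\star,V_g^\star$, a greedy policy $\pi_g$ and an optimal value $c_g$. For a trajectory $o$ with total reward $R(o)$, define
$$
D_g(o)=\sum_{t=1}^H\big(V^\star_g(s_t)-Q^\star_g(s_t,a_t)\big),\qquad F_g(o)=c_g-R(o)-D_g(o).
$$
Then $D_g\ge0$ and $F_g\le1$. Under $\pi_g$, we have $D_g=0$ in every model. By linearity, $F_g(o)=\langle\chi(o),W_g\rangle$ for vectors $\chi(o),W_g\in\mathbb R^n$. Let $\widetilde F_g=\max\{F_g,-b\}$.

**Lemma 9.** *Let $\pi$ be a policy, let $Q$ be a law on trajectories, and put $h=h(M_g(\pi),Q)$. Then*
$$
|\mathbb E_Q\widetilde F_g|\le2bh+2\varepsilon,\qquad Q(|F_g|>b)\le2h^2+2\varepsilon.
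$$

*Proof.* Consider one MDP in the mixture. By the Bellman equations, the conditional expectation of the remaining summands of $D_g$ equals $V^\star_g$ at the current state minus the expected remaining reward. It therefore lies in $[0,1]$, and $\mathbb EF_g=0$. Each summand also lies in $[0,1]$ almost surely.

When the partial sum first exceeds $3j$, it is at most $3j+1$. By Markov's inequality, it later exceeds $3(j+1)$ with conditional probability at most $1/2$. Thus
$$
\Pr(D_g>3k)\le\varepsilon,\qquad \mathbb E(D_g-3k)_+\le2\varepsilon.
$$
Now $0\le\widetilde F_g-F_g\le(D_g-3k)_+$ and $\{|F_g|>b\}\subseteq\{D_g>3k\}$. Hence $|\mathbb E\widetilde F_g|\le2\varepsilon$ and $\Pr(|F_g|>b)\le\varepsilon$ under $M_g(\pi)$. Apply (2). ∎

Truncation destroys the linearity of $F_g$, so the decoupling argument of Russo and Van Roy (2016) does not apply directly. We restore linearity by discarding a common set of trajectories.

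**Lemma 10.** *Fix $N\in\mathrm{co}(\mathcal M)$, a finitely supported $\mu$, and numbers $\kappa_g\in[0,1]$. Suppose $a_g=\kappa_g(c_g-V_N(\pi_g))$ lies in $[0,\alpha]$ for all $g$, where $\alpha\le1$. Put*
$$
\mathcal H=\mathbb E_{g,g'\sim\mu}\big[\kappa_{g'}h^2(M_g(\pi_{g'}),N(\pi_{g'}))\big],
$$
*with $g,g'$ independent. Then $\mathbb E_\mu a_g\le\Lambda\sqrt{(n+\alpha n^2)(\mathcal H+\varepsilon)}$.*

*Proof.* We first find a set $K$ with $\mu(K)\ge1/2$ and
$$
\mathbb E_\mu[a_g\mathbf 1_K]\le17b\sqrt{(n+\alpha n^2)(\mathcal H+\varepsilon)}. \tag{11}
$$
Write $Q_{g'}=N(\pi_{g'})$ and $\bar q=\mathbb E_{g,g'}[\kappa_{g'}Q_{g'}(|F_g|>b)]$. Lemma 9 gives $\bar q\le2(\mathcal H+\varepsilon)$.

*Step 1: a common truncation.* Let
$$
\mathcal G=\{o:\mu(g:|F_g(o)|>b)\le1/(4n)\}.
$$
Markov's inequality gives $\mathbb E_{g'}[\kappa_{g'}Q_{g'}(\mathcal G^c)]\le4n\bar q$.

Take a barycentric spanner of $\{\chi(o):o\in\mathcal G\}$. Let $K_1$ consist of those $g$ with $|F_g|\le b$ on its at most $n$ trajectories. Then $\mu(K_1)\ge3/4$, and $|F_g|\le nb$ on $\mathcal G$ for $g\in K_1$.

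Set $X_{g'}=\kappa_{g'}\mathbb E_{Q_{g'}}[\mathbf 1_{\mathcal G}\chi]$, and decompose
$$
\langle X_{g'},W_g\rangle=A_1(g',g)+A_2(g',g),\qquad A_1(g',g)=\kappa_{g'}\mathbb E_{Q_{g'}}\widetilde F_g.
$$
For $g\in K_1$,
$$
|A_2(g',g)|\le\kappa_{g'}\big(nb\,Q_{g'}(|F_g|>b)+b\,Q_{g'}(\mathcal G^c)\big).
$$
With Lemma 9, this yields
$$
\mathbb EA_1^2\le8b^2(\mathcal H+\varepsilon),\qquad \mathbb E[\mathbf 1_{K_1}(g)|A_2|]\le5nb\,\bar q. \tag{12}
$$

*Step 2: a bounded linear representation.* Apply Lemma 13 in the span of the $X_g$, with $\psi'(u)=\min\{u,\sqrt n\}$. For $Y_g=\Theta X_g$ and $\omega_g=\min\{1,\sqrt n/|Y_g|\}$, it gives $\mathbb E[\omega_gY_gY_g^\top]=\mathrm{Id}$. Taking traces,
$$
\mathbb E\min\{|Y_g|^2,\sqrt n|Y_g|\}\le n.
$$
So $K_2=\{g:|Y_g|\le4\sqrt n\}$ has mass at least $3/4$. For $g\in K_2$, the coefficients $\gamma(g,g')=\omega_{g'}\langle Y_{g'},Y_g\rangle$ satisfy
$$
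X_g=\mathbb E_{g'}[\gamma(g,g')X_{g'}],\qquad \mathbb E_{g'}\gamma(g,g')^2\le16n,\qquad|\gamma(g,g')|\le4n.
$$
If all $X_g$ vanish, take $\gamma=0$ and let $K_2$ be everything.

*Step 3: decoupling.* Put $K=K_1\cap K_2$. Since $a_g=\kappa_g\mathbb E_{Q_g}F_g$ and $F_g\le1$, every $g\in K$ satisfies
$$
a_g\le\langle X_g,W_g\rangle+\kappa_gQ_g(\mathcal G^c)\le4\sqrt{n\,\mathbb E_{g'}A_1(g',g)^2}+r_g,
$$
where $r_g=4n\,\mathbb E_{g'}|A_2(g',g)|+\kappa_gQ_g(\mathcal G^c)$. By (12),
$$
\mathbb E[r_g\mathbf 1_K]\le(20n^2b+4n)\bar q\le48n^2b(\mathcal H+\varepsilon).
$$
Because $a_g\le\alpha$, we may replace $r_g$ in the bound on $a_g$ by $\min\{\alpha,r_g\}\le\sqrt{\alpha r_g}$. Jensen's inequality then gives
$$
\mathbb E[a_g\mathbf 1_K]\le\big(12b\sqrt n+7n\sqrt{\alpha b}\big)\sqrt{\mathcal H+\varepsilon},
$$
which implies (11).

*Step 4: peeling.* Remove $K$, condition $\mu$ on the remainder, and repeat, for $k$ rounds in total. If the remainder has mass $m$, its conditional quantity $\mathcal H'$ satisfies $m^2\mathcal H'\le\mathcal H$. Each removed set therefore contributes at most the right side of (11) to the original expectation. The final remainder has mass at most $\varepsilon$ and contributes at most $\varepsilon$. Since $17kb+1\le\Lambda$, the lemma follows. ∎

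**Proof of Theorem 8.** Definition 2 holds with $z=1$ and $x_\phi$ equal to the optimal value. Set $\alpha=1/n$.

To bound the clipped DEC, fix $N$ and $\mu$, and let $a_g=\min\{(c_g-v_N)_+,\alpha\}$. Put $\kappa_g=a_g/(c_g-V_N(\pi_g))$ when $a_g>0$, and $\kappa_g=0$ otherwise. Let $p$ draw $g\sim\mu$, play $\pi_g$ with probability $\kappa_g$, and play $\pi_N$ otherwise.

Then $\Delta_N(p)\le\mathbb Ea_g$, and the expected KL divergence is at least $\mathcal H$. By Lemma 10,
$$
\mathsf{DEC}_\eta^\alpha\le\sup_{\mathcal H\ge0}\Big\{2\Lambda\sqrt{2n(\mathcal H+\varepsilon)}-\frac{\mathcal H}\eta\Big\}\le2\eta\Lambda^2n+\frac\varepsilon\eta.
$$

To bound the elimination cost, suppose $c_g-v_N\ge\beta\ge1/n$ on the support of $\mu$. Take $\kappa_g=\beta/(c_g-V_N(\pi_g))$, so that $a_g=\beta$. Lemma 10 at level $\beta$ gives $\beta\le2\Lambda^2n^2(\mathcal H+\varepsilon)$. By the choice of $\varepsilon$, this implies $\beta\le4\Lambda^2n^2\mathcal H$.

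Also $\mathbb E_{g'}[\kappa_{g'}(\beta+\Delta_N(\pi_{g'}))]\le\beta$. So some $g'$ satisfies
$$
\beta+\Delta_N(\pi_{g'})\le4\Lambda^2n^2\,\mathbb E_gh^2(M_g(\pi_{g'}),N(\pi_{g'})).
$$
Hence $\Gamma(\alpha)\le4\Lambda^2n^2$.

Insert both bounds into Theorem 3, with $\eta=\sqrt{\log|\mathcal F|/(\Lambda^2nT)}$. Using $T\varepsilon\le1$ and $\Lambda=O(\log^2(dT))$ finishes the proof. ∎

## Appendix E. Support Lemmas

The first lemma is a form of the duality in Lattimore and György (2021). We include a proof for $\Phi$-restricted environments.

**Lemma 11.** *Let $G$ be bounded, concave and upper semicontinuous on $\Delta(\Phi)$. Suppose that, for every $\nu$,*
$$
\inf_p\big\{\mathrm{reg}(p)+\mathbb E_{\pi\sim p,\,o\sim N(\pi)}G(\rho^{\pi,o})\big\}\le G(\rho)+\delta.
$$
*Then Algorithm 1, run with this $G$ and $\delta$, is well defined. Its expected regret is at most $\sup G-\inf G+T(\delta+\zeta)$.*

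*Proof.* A concave upper semicontinuous function is the infimum of its affine majorants, so $G(\rho)=\inf_{u\in U}\langle\rho,u\rangle$.

Fix $u_t\in U$. Let $\mathcal Z\subseteq\mathbb R^\Psi$ consist of the vectors with coordinates
$$
\mathbb E_{\pi\sim p}\mathbb E_{o\sim M(\pi)}\big[V_M(\pi^\star)-V_M(\pi)+u^{\pi,o}(\phi)\big]-u_t(\phi),\qquad (M,\pi^\star)\in\phi,
$$
as $p$ and the $u^{\pi,o}\in U$ vary. This set is convex. To mix two choices, mix their $p$'s and average their vectors $u^{\pi,o}$ with the conditional weights given $\pi$.

For every $\nu$, minimizing separately over each $u^{\pi,o}$ gives
$$
\inf_{y\in\mathcal Z}\langle\nu,y\rangle=\inf_p\{\mathrm{reg}(p)+\mathbb EG(\rho^{\pi,o})\}-\langle\rho,u_t\rangle\le\delta.
$$
Since $\Delta(\Psi)$ is compact, the minimax theorem yields $y\in\mathcal Z$ with all coordinates at most $\delta+\zeta$. So step 1 is feasible.

Sum the inequality of step 1 at $\phi^\star$ over $t$ and take expectations. The claim follows from $u_1(\phi^\star)=\sup G$ and $u_{T+1}(\phi^\star)\ge\inf G$. ∎

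**Lemma 12** (Awerbuch and Kleinberg, 2008). *Every finite set of vectors contains a basis of its span in which each member of the set has coordinates in $[-1,1]$. Such a basis is called a barycentric spanner.*

The next variational argument underlies Lewis weights and the scatter estimators of Maronna (1976).

**Lemma 13.** *Let finitely many nonzero vectors $x_i$ span $\mathbb R^m$, and let $y_i>0$. Let $\psi$ be differentiable on $(0,\infty)$, with $\psi(u)\ge cu-c'$ for some $c>0$ and $c'$. Then $\sum_iy_i\psi(|\Theta x_i|)-\log|\det\Theta|$ has a minimizer among invertible matrices. Every minimizer satisfies*
$$
\sum_iy_i\frac{\psi'(|\Theta x_i|)}{|\Theta x_i|}(\Theta x_i)(\Theta x_i)^\top=\mathrm{Id}.
$$

*Proof.* The first term grows at least linearly in $\|\Theta\|$, while $\log|\det\Theta|\le m\log\|\Theta\|$. The objective also diverges when $\Theta$ stays bounded and $\det\Theta\to0$. Hence a minimizer exists. Differentiate at $t=0$ along $(\mathrm{Id}+tE)\Theta$ for an arbitrary matrix $E$. ∎

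**Lemma 14.** *Run a learner on a fixed model $M$ or $N$. Let $\sigma\le T$ be a stopping time determined by the actions, let $s\in[0,1]$, and let $E=\{\sum_{t\le\sigma}h^2(M(\pi_t),N(\pi_t))\le s\}$. Then $|\Pr_M(E)-\Pr_N(E)|\le\sqrt s$.*

*Proof.* Halt after round $\sigma$, or upon choosing an action that takes the sum above $s$, before seeing its observation. The halted transcript determines $E$.

We show by backward induction that, from a history with unused budget $s'$, the two continuation laws have affinity $\sum\sqrt{PQ}\ge1-s'/2$. The next action has the same law under both models. Halting gives affinity one. An action with squared distance $x\le s'$ gives affinity at least
$$
(1-x/2)\big(1-(s'-x)/2\big)\ge1-s'/2.
$$
Thus the halted transcripts have squared Hellinger distance at most $s$, and (2) applies. ∎
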